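# Unconditional Size Bounds for Belief Change in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

---

We study the size of logic programs obtained by belief change on SE models. The result may be written with arbitrary auxiliary atoms, provided it has the right answer sets either in every context, up to projection, or under every set of added facts, one-to-one.

We show that revising a Horn program of size polynomial in $m$ by $2m$ facts can give a result that is strongly equivalent to a Horn program, but whose non-disjunctive representations all have size $2^{\Omega(m)}$. No complexity assumption is used. The bound holds for the set-containment and cardinality-based operators of Delgrande, Schaub, Tompits, and Woltran (2009), and it carries over to their merging operators. For normal input programs, it holds for every operator that satisfies the basic postulates together with relevance, factoring, and neutrality. A bound of $2^{n^{\Omega(1)}}$ holds for revisions whose SE models are recognisable in polynomial time. The proofs extract monotone circuits from programs with negation and then apply known circuit lower bounds.

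In contrast, any sequence of cardinality-based revisions has a disjunctive representation of polynomial size. We derive a dichotomy for all extensions of normal programs by finitely many propositional rule schemata.

---

## 1. INTRODUCTION

In *answer set programming* (ASP), knowledge is kept as a set of rules, to which data and further rules are later added. When this knowledge has to be corrected, one wants a new program that can be used in the same way. Delgrande et al. [2009] obtained such a program by carrying distance-based belief change over to *SE models*, the structures that characterise strong equivalence. Their operators select a set of SE models, and a canonical construction turns this set into rules.

The canonical program is exponentially large in general. The compact encodings in the same paper enumerate the SE models of the result, but they cannot take its place inside a larger program. This leaves open whether a revised program can be written down at a reasonable size, in the language of the original programs. Delgrande et al. point to one obstacle: their operators need not preserve the intersection property of normal programs. We show that there is a second obstacle, which remains even when the result is equivalent to a Horn program.

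A convincing lower bound must allow *auxiliary atoms*, which are routine in ASP. In classical logic, they make Dalal's revision compact. Negative results that allow them rest on unproved assumptions [Cadoli et al. 1999], since formulas with auxiliary atoms are as succinct as nondeterministic circuits. One would expect the same barrier for normal programs, which can guess witnesses and evaluate circuits.

The barrier disappears when a representation must behave like the program it stands for. Fix a model $Y$ of that program, and ask which sets of added facts make $Y$ an answer set. This is a monotone property. We show that a *single* assignment to the auxiliary atoms must serve for all these sets of facts. With this assignment fixed, default negation vanishes in the reduct, and a non-disjunctive program becomes a monotone circuit. Revision is more powerful: it keeps a derivation only if it succeeds in each of exponentially many closest models, and so it can test unsatisfiability. Known lower bounds for monotone circuits separate the two.

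After the background section, Section 3 gives the general lower bound. Section 4 applies it to specific change operators, and then to a class of operators defined by postulates. It also treats programs with variables and the elimination of disjunction. Section 5 shows that disjunction removes the blow-up for cardinality-based revision, and determines which other constructs do so. We close with a discussion. Proofs are given in the appendix.

## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

A *program* over a finite alphabet $\mathcal A$ is a finite set of rules $r$ of the form
$$H(r)^+;\ {\sim}H(r)^-\ \leftarrow\ B(r)^+,\ {\sim}B(r)^-,$$
where the four components are sets of atoms. A rule with an empty head, written $\bot$, is a *constraint*. A program is

- *non-disjunctive* if $|H(r)^+|\le 1$ for all its rules;
- *disjunctive* if $H(r)^-=\emptyset$ for all its rules;
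- *normal* if both conditions hold; and
- *Horn* if it is normal and does not contain $\sim$.

Non-disjunctive programs thus include choice rules $a;{\sim}a\leftarrow B$. The *size* $\|P\|$ is the number of rules plus the number of atom occurrences. We identify a set of atoms with the corresponding set of facts.

$Mod(P)$ is the set of classical models of $P$. The *reduct* of $P$ relative to $Y$ is
$$P^Y=\{H(r)^+\leftarrow B(r)^+\mid r\in P,\ H(r)^-\subseteq Y,\ B(r)^-\cap Y=\emptyset\}.$$
$Y$ is an *answer set*, written $Y\in AS(P)$, if it is a minimal model of $P^Y$. A pair $(X,Y)$ with $X\subseteq Y$ is an *SE model* if $Y\models P$ and $X\models P^Y$ [Turner 2003]. We write $P\models_s Q$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_s Q$ for equality. The latter holds exactly when $AS(P\cup C)=AS(Q\cup C)$ for all programs $C$ [Lifschitz et al. 2001; Turner 2003]. The SE models of a Horn program are the nested pairs of its classical models.

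Every set of pairs $X\subseteq Y$ that contains $(Y,Y)$ along with $(X,Y)$ is the set of SE models of a program [Cabalar and Ferraris 2007]. Hence there is a program $P\sqcup Q$ whose SE models are $SE(P)\cup SE(Q)$. A program $P$ has the *intersection property* if $(X_1,Y),(X_2,Y)\in SE(P)$ implies $(X_1\cap X_2,Y)\in SE(P)$.

### 2.2 Belief Change in Logic Programming

We use the definitions of Delgrande et al. [2009]. Symmetric difference $\ominus$ is applied to pairs componentwise. Pairs are compared by their second components, and by their first components in case of a tie. Let $E_1,E_2$ be sets of interpretations, or sets of pairs. Then $\sigma(E_1,E_2)$ consists of those $I\in E_1$ for which some $J\in E_2$ makes $I\ominus J$ inclusion-minimal among all differences between members of $E_1$ and $E_2$.

DEFINITION 1. *If $SE(P)=\emptyset$, then $P*Q\equiv_s Q$. Otherwise, the* revision *$P*Q$ is a program whose SE models are the pairs $(X,Y)$ such that*
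$$Y\in\sigma(Mod(Q),Mod(P)),\quad\text{and}\quad X=Y\ \text{ or }\ (X,Y)\in\sigma(SE(Q),SE(P)).$$
*The* cardinality-based revision *$P*_cQ$ is defined likewise, with differences compared by cardinality.*

On two programs, *basic merging* and *arbitration* are given by
$$\Delta(\langle Q,P\rangle)\equiv_s P*Q\qquad\text{and}\qquad\nabla(\langle P,Q\rangle)\equiv_s (P*Q)\sqcup(Q*P)$$
[Delgrande et al. 2009, Theorem 12].

### 2.3 Monotone Circuits

For a monotone Boolean function $f$, let $mc(f)$ be the least size of a circuit for $f$ built from binary AND and OR gates and constants. We use two published bounds, which continue the work of Razborov [1985] and Tardos [1988].

$(B1)$. For $k=\lfloor n^{1/4}\rfloor$, deciding whether a graph on $n$ vertices has a $k$-clique requires monotone circuits of size $n^{\Omega(k)}$ [Cavalar et al. 2022].

$(B2)$. Let the input be a subset of the $2n^3$ equations $z_i\oplus z_j\oplus z_l=b$ over $n$ Boolean variables. Deciding whether this subset is unsatisfiable requires monotone circuits of size $2^{n^{\Omega(1)}}$ [Göös et al. 2019].

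### 2.4 Earlier Work

Later work on SE-based change includes a characterisation of the rational revision operators [Schwind and Inoue 2016] and a study of updates [Slota and Leite 2014]. The size of revised knowledge bases was examined for classical logic by Cadoli et al. [1999], and for Horn formulas by Liberatore [2000]. Their non-compactability theorems are conditional.

Eiter et al. [2004] study the elimination of disjunction. They show that it is always possible under uniform equivalence, but not at polynomial cost unless the polynomial hierarchy collapses. Janhunen [2006] obtains unconditional separations between program classes for translations that are required to be modular. Our bounds place no restriction on how a representation is found.

Monotone circuits have been used to limit Datalog [Afrati et al. 1995] and unit propagation on encodings with auxiliary variables [Bessiere et al. 2009]. We use the same unfolding of a least model into a circuit. The additional step is the treatment of default negation and of guesses on auxiliary atoms. For strong representations, this step is closely related to the least-element criterion for forgetting of Gonçalves et al. [2016]. Our upper bound combines saturation [Eiter and Gottlob 1995] with the idea of Cadoli et al. [1999] of storing the minimal distance in the representation.

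## 3. REPRESENTING PROGRAMS WITH AUXILIARY ATOMS

### 3.1 Representations

We consider two ways in which a program with auxiliary atoms can stand for another. The first is strong equivalence with projection [Eiter et al. 2005]. The second tests only facts, but requires that answer sets are not duplicated, as in the faithful translations of Janhunen [2006].

DEFINITION 2. *Let $S$ be a program over $\mathcal A$, and let $R$ be a program over a superset of $\mathcal A$.*

1. *$R$ is a* strong representation *of $S$ if, for every program $C$ over $\mathcal A$,*
$$\{M\cap\mathcal A\mid M\in AS(R\cup C)\}=AS(S\cup C).$$
2. *$R$ is a* faithful representation *of $S$ if, for every $F\subseteq\mathcal A$, the map $M\mapsto M\cap\mathcal A$ is a bijection from $AS(R\cup F)$ onto $AS(S\cup F)$.*

*A* representation *is a program that satisfies at least one of these conditions.*

### 3.2 A General Lower Bound

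DEFINITION 3. *For $Y\in Mod(S)$, the* support function *$f_{S,Y}$ maps a set $F\subseteq Y$ to $1$ if $Y\in AS(S\cup F)$, and to $0$ otherwise.*

Thus $f_{S,Y}(F)=1$ exactly when $S$ has no SE model $(X,Y)$ with $F\subseteq X\subsetneq Y$. In particular, $f_{S,Y}$ is monotone. We measure the amount of disjunction in a program by
$$\beta(R)=\prod_{r\in R}\max(1,|H(r)^+|).$$
A non-disjunctive program has $\beta(R)=1$, and each rule with two positive head atoms doubles this value.

THEOREM 1. *If $R$ is a representation of a program $S$ over $\mathcal A$, then for every $Y\in Mod(S)$,*
$$mc(f_{S,Y})=O\big(\beta(R)\,(\|R\|+|\mathcal A|)^2\big).$$

The proof extends to several common language features, as explained at the end of Appendix A.1. For head-cycle-free programs, the factor $\beta(R)$ can be dropped. Weight rules with non-negative weights only increase the degree of the polynomial. For strong representations, weak constraints make no difference.

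## 4. THE SIZE OF REVISED PROGRAMS

### 4.1 Revising Horn Programs by Facts

A *system* is a finite set $E$ of atoms, each labelled with a formula $\varphi_e$ in conjunctive normal form over variables $z_1,\dots,z_m$. We call $G\subseteq E$ *satisfiable* if $\bigwedge_{e\in G}\varphi_e$ is satisfiable, and we require that $E$ itself is not. Let $f_E(G)=1$ exactly when $G$ is unsatisfiable.

Put $V=\{z_i^0,z_i^1\mid 1\le i\le m\}$ and $\mathcal A=E\cup V\cup\{s\}$. For a clause $c$, the set
$$\bar c=\{z_i^0\mid z_i\in c\}\cup\{z_i^1\mid\neg z_i\in c\}$$
names the values that falsify $c$.

DEFINITION 4. *For a system $E$, define the Horn programs*
$$\begin{aligned}
P_E={}&\{\bot\leftarrow z_i^0,z_i^1\mid 1\le i\le m\}\ \cup\ \{e\leftarrow s\mid e\in E\}\ \cup\\
&\{s\leftarrow e,\bar c\mid e\in E,\ c\text{ a clause of }\varphi_e\},\\
Q_E={}&\{v\leftarrow\ \mid v\in V\},\\
T_E={}&Q_E\ \cup\ \{e\leftarrow s\mid e\in E\}\ \cup\ \{s\leftarrow G\mid G\subseteq E\text{ unsatisfiable}\}.
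\end{aligned}$$

For illustration, let $m=1$, $\varphi_p=z$, and $\varphi_q=\neg z$. Then $P_E$ contains $s\leftarrow p,z^0$ and $s\leftarrow q,z^1$, and it forbids $z^0$ and $z^1$ to hold together. The facts $Q_E$ assert both. The closest models of $P_E$ contain exactly one of the two, so they derive $s$ either from $p$ or from $q$. What survives the revision is the rule $s\leftarrow p,q$.

In general, the size of the revised program is polynomially related to the monotone complexity of $f_E$.

THEOREM 2. *Let $E$ be a system.*

1. *$P_E*Q_E\equiv_s P_E*_cQ_E\equiv_s T_E$.*
2. *Every representation $R$ of $T_E$ satisfies $mc(f_E)=O(\beta(R)(\|R\|+|\mathcal A|)^2)$.*
3. *$T_E$ has a strong and faithful Horn representation of size $O(mc(f_E)+|\mathcal A|)$.*
4. *$T_E$ has a strong disjunctive representation $R$ of size $O(\|P_E\|)$ with $\beta(R)=2^m$.*

We use two families of systems.

*Clique systems.* Let $n=2^\ell\ge16$, $k=\lfloor n^{1/4}\rfloor$, and $m=k\ell$. Divide the variables into $k$ blocks of $\ell$ bits. For blocks $i<j$ and values $a,b\in\{0,1\}^\ell$, the system has an atom $e_{i,a,j,b}$. Its label is the clause saying that block $i$ differs from $a$ or block $j$ differs from $b$.

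*Parity systems.* Here $m=n$, and the system has one atom for each equation in $(B2)$. Its label consists of the four clauses expressing that equation.

We can now state our main result.

THEOREM 3. *Let $S$ be one of $P_E*Q_E$, $P_E*_cQ_E$, $\Delta(\langle Q_E,P_E\rangle)$, and $\nabla(\langle P_E,Q_E\rangle)$, and let $R$ be a representation of $S$.*

1. *For clique systems, $\|P_E\|$ is polynomial in $m$, $Q_E$ consists of $2m$ facts, and*
$$\beta(R)\,\|R\|^2\ge 2^{\Omega(m)}.$$
2. *For parity systems, $\|P_E\|=O(n^3)$, $Q_E$ consists of $2n$ facts, and*
$$\beta(R)\,\|R\|^2\ge 2^{n^{\Omega(1)}}.$$

*In particular, non-disjunctive representations have size at least $2^{\Omega(m)}$ and $2^{n^{\Omega(1)}}$, respectively.*

For the revisions, Part 1 is tight at both ends. The function $f_E$ is a conjunction of $2^m$ disjunctions, so the smallest non-disjunctive representation has size $2^{\Theta(m)}$. At polynomial size, a strong representation with at most two positive atoms per head needs $\Omega(m)$ proper disjunctions, and $m$ suffice.

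Part 2 shows that the blow-up does not come from computational hardness. Gaussian elimination recognises the SE models of $T_E$, and computes the unique answer set of $T_E\cup F$, in polynomial time.

### 4.2 Other Change Operators

The bounds do not depend on a particular distance. Consider the following postulates for an operator $\circ$ on programs.

*Success.* $P\circ Q\models_s Q$.

*Consistency.* If $P$ and $Q$ have SE models, then so does $P\circ Q$.

*Syntax independence.* If $P\equiv_sP'$ and $Q\equiv_sQ'$, then $P\circ Q\equiv_sP'\circ Q'$.

*Relevance.* If $P_1\cup P_2$ has SE models and $P_1$ shares no atom with $P_2\cup Q$, then $(P_1\cup P_2)\circ Q\equiv_sP_1\cup P_3$ for some program $P_3$ over the atoms of $P_2\cup Q$.

*Factoring.* $(P_1\sqcup P_2)\circ Q$ is strongly equivalent to $P_1\circ Q$, to $P_2\circ Q$, or to $(P_1\circ Q)\sqcup(P_2\circ Q)$.

*Neutrality.* $\pi(P)\circ\pi(Q)\equiv_s\pi(P\circ Q)$ for every permutation $\pi$ of the alphabet.

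The first three postulates are common to revision and update. Relevance is the weak form of the splitting axiom of Parikh [1999]. Factoring adapts a postulate of Liberatore and Schaerf [1998], and holds for any operator that minimises a totally ordered distance. All six are satisfied, for example, by selecting the SE models $(X,Y)$ of $Q$ that minimise $|(X\ominus X')\cup(Y\ominus Y')|$ over $(X',Y')\in SE(P)$, and returning $Q$ if $SE(P)=\emptyset$.

Let $P'_E$ be the normal program obtained from $P_E$ by adding $z_i^0\leftarrow{\sim}z_i^1$ and $z_i^1\leftarrow{\sim}z_i^0$ for all $i$.

THEOREM 4. *Let $\circ$ satisfy the six postulates, and let $E$ be a clique or parity system. Then $P'_E\circ Q_E\equiv_sT_E$, so the lower bounds of Theorem 3 apply to $P'_E\circ Q_E$. Neutrality is not needed if the third case of factoring always holds.*

That last condition is the disjunction postulate for *update* [Katsuno and Mendelzon 1992; Slota and Leite 2014]. The theorem therefore covers every SE-based update operator in that sense which respects relevance.

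### 4.3 Further Consequences

The programs for parity systems are groundings of fixed programs with variables. Let $P$ consist of the eleven rules
$$\begin{aligned}
\bot&\leftarrow z^0(X),z^1(X),\\
eq_b(X,Y,Z)&\leftarrow s&&(b\in\{0,1\}),\\
s&\leftarrow eq_b(X,Y,Z),z^i(X),z^j(Y),z^l(Z)&&(i\oplus j\oplus l\ne b),
\end{aligned}$$
and let $Q=\{z^0(X)\leftarrow,\ z^1(X)\leftarrow\}$, where variables range over a finite domain. The groundings of a fixed function-free program have polynomial size. Theorem 3 thus gives the following.

COROLLARY 1. *There is no function-free non-disjunctive program, with auxiliary predicates of any arity, whose grounding over each finite domain represents the revision (under $*$ or $*_c$) of the grounding of $P$ by the grounding of $Q$.*

The method also applies outside belief change. Let $D_E$ be obtained from $P_E$ by replacing each constraint $\bot\leftarrow z_i^0,z_i^1$ with the rules
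$$z_i^0;z_i^1\leftarrow,\qquad z_i^0\leftarrow s,\qquad z_i^1\leftarrow s.$$
A set $G\subseteq E$ is contained in a model of $D_E$ other than $\mathcal A$ exactly when $G$ is satisfiable. So $f_{D_E,\mathcal A}$ restricts to $f_E$, and Theorem 1 and $(B2)$ apply.

COROLLARY 2. *There are negation-free disjunctive programs of size $O(n^3)$ whose faithful non-disjunctive representations all have size at least $2^{n^{\Omega(1)}}$.*

Such representations exist by the result of Eiter et al. [2004]. To our knowledge, no superpolynomial bound on their size was known that is unconditional and allows arbitrary auxiliary atoms.

## 5. COMPACT REPRESENTATIONS VIA DISJUNCTION

With disjunction, cardinality-based revision can be iterated at additive cost.

THEOREM 5. *For any programs $P_0,\dots,P_t$ over $\mathcal A$, the program $(\cdots(P_0*_cP_1)\cdots)*_cP_t$ has a strong and faithful disjunctive representation of size*
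$$O\Big(\sum_{i=0}^t(\|P_i\|+|\mathcal A|)\Big).$$

This is a statement about size. The construction takes the minimal distances at each step as given.

One may ask whether some weaker construct would suffice. Let $\Gamma$ be a finite set of programs, read as schemata. An *instance* of a schema results from substituting atoms for its atoms, not necessarily injectively. A *$\Gamma$-program* is the union of a normal program and instances of members of $\Gamma$. This covers every construct of bounded arity whose meaning is given by the SE models of a program.

THEOREM 6. *Let $\Gamma$ be a finite set of programs.*

1. *If all members of $\Gamma$ have the intersection property, then the bounds of Theorem 3 for non-disjunctive representations also hold for $\Gamma$-programs.*
2. *Otherwise, Theorem 5 holds with $\Gamma$-programs in place of disjunctive programs.*

The intersection property thus decides whether compact representations exist, even for revised programs that have this property themselves.

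## 6. DISCUSSION

We have shown that the revision of a Horn program by facts can be exponentially large in every non-disjunctive representation, although it is equivalent to a Horn program. Default negation and auxiliary atoms do not help, while disjunction does. The bound also applies to any modification of $*$ or $*_c$ that leaves a result unchanged when it is already expressible as a Horn program.

The conditions in Definition 2 cannot both be relaxed without meeting a major open problem. Suppose that only facts are added and that answer sets may be duplicated. A normal program can then guess an unsatisfiable set $G$ with a certificate, and derive $s$ from $G$. It can likewise guess a satisfying assignment when $s$ is false. So $T_E$ has small representations in this weaker sense whenever $f_E$ has small nondeterministic circuits. A superpolynomial lower bound for our systems would then prove $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

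Two further restrictions should be noted. Theorem 4 does not cover operators that discard the old program, or revision operators that break ties by a fixed priority on atoms. Theorem 5 is not claimed for set-containment revision of arbitrary programs.

## A. APPENDIX

### A.1 Proof of Theorem 1

We first show that one assignment to the auxiliary atoms serves for all sets of facts.

LEMMA 1. *Let $R$ represent $S$, and let $Y\in Mod(S)$. There is a model $M$ of $R$ with $M\cap\mathcal A=Y$ such that, for all $F\subseteq Y$,*
$$M\in AS(R\cup F)\quad\text{iff}\quad f_{S,Y}(F)=1.$$

PROOF. Write $f=f_{S,Y}$, and note that $f(Y)=1$.

Suppose that $R$ is faithful. Let $M$ be the unique answer set of $R\cup Y$ with projection $Y$. If $f(F)=1$, then $R\cup F$ has an answer set $M'$ with projection $Y$. Adding facts from $M'$ leaves $M'$ an answer set, so $M'\in AS(R\cup Y)$ and $M'=M$. Conversely, $M\in AS(R\cup F)$ implies $Y\in AS(S\cup F)$.

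Suppose that $R$ is strong. Define
$$\begin{aligned}
K&=\{\bot\leftarrow{\sim}a\mid a\in Y\}\cup\{\bot\leftarrow a\mid a\in\mathcal A\setminus Y\},\\
C&=K\cup\{D\leftarrow\ \mid D\subseteq Y,\ f(Y\setminus D)=0\},
\end{aligned}$$
where each $D$ is read as a disjunction. By monotonicity, a set $X\subseteq Y$ satisfies $C^Y$ iff $f(X)=1$. Every model $X\subsetneq Y$ of $S^Y$ has $f(X)=0$, so $Y\in AS(S\cup C)$. Hence $R\cup C$ has an answer set $M$, and $K$ forces $M\cap\mathcal A=Y$.

If $f(F)=1$, then every model $N\subseteq M$ of $R^M\cup F$ satisfies $C^Y$, and therefore equals $M$. Thus $M\in AS(R\cup F)$. Conversely, if $M\in AS(R\cup F)$, then $M\in AS(R\cup F\cup K)$. So $S\cup F\cup K$ has an answer set, which can only be $Y$. Hence $f(F)=1$. □

Take $M$ from the lemma. Form $\Pi$ from $R^M$ by deleting the rules whose body is not contained in $M$, and intersecting the remaining heads with $M$. These heads are nonempty because $M\models R$. The programs $\Pi$ and $R^M$ have the same models among the subsets of $M$.

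A *selection* $\tau$ keeps one head atom in each rule of $\Pi$, giving a Horn program $\Pi_\tau$ without constraints. There are at most $\beta(R)$ selections. A set is a model of $\Pi$ iff it is a model of some $\Pi_\tau$. Therefore
$$f_{S,Y}(F)=1\quad\text{iff}\quad\text{for every }\tau,\text{ the least model of }\Pi_\tau\cup F\text{ is }M.$$
The least model is reached from $F$ in at most $\|R\|$ rounds of rule application. Each round is computed by $O(\|R\|)$ AND and OR gates. Finally, we take the conjunction of the outputs over all atoms of $M$ and all selections. Since $|M|\le\|R\|+|\mathcal A|$, the bound follows. □

*Extensions.* If $R$ is head-cycle free, then $M$ is a minimal model of $\Pi\cup F$ iff it is derived from $F$ by the rules of $\Pi$ that have a single head atom [Ben-Eliyahu and Dechter 1994]. So no selections are needed.

The reduct of a weight rule with non-negative weights has a monotone threshold function as its body [Simons et al. 2002]. Lemma 1 is unaffected, and such functions have monotone circuits of polynomial size [Beimel and Weinreb 2006].

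For strong representations, Lemma 1 uses only that $R$ and $S$ agree, in each context, on whether an answer set exists. Weak constraints do not affect existence.

### A.2 Proof of Theorem 2

We need a sufficient condition for being a representation. Call a model $M$ of $R$ *redundant* if $R^M$ has a model $N\subsetneq M$ with $N\cap\mathcal A=M\cap\mathcal A$.

LEMMA 2. *Suppose that the projections of the non-redundant models of $R$ are exactly the models of $S$, and that each non-redundant model $M$ satisfies*
$$\{N\cap\mathcal A\mid N\subseteq M,\ N\models R^M\}=\{X\mid(X,M\cap\mathcal A)\in SE(S)\}.$$
*Then $R$ is a strong representation of $S$. If projection is injective on the non-redundant models, then $R$ is also faithful.*

PROOF. Let $C$ be a program over $\mathcal A$, let $M\models R$, and put $Y=M\cap\mathcal A$. Then $M\in AS(R\cup C)$ iff $Y\models C$ and there is no $N\subsetneq M$ with $N\models R^M$ and $N\cap\mathcal A\models C^Y$. This fails for redundant $M$. For non-redundant $M$, it is equivalent to $Y\in AS(S\cup C)$ by the hypothesis. □

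(1) For an assignment $\alpha$ to $z_1,\dots,z_m$, put
$$Z_\alpha=\{z_i^{\alpha(z_i)}\mid 1\le i\le m\},\qquad P_\alpha=\{s\leftarrow e\mid\alpha\not\models\varphi_e\}\cup\{e\leftarrow s\mid e\in E\}.$$
For $W\subseteq E\cup\{s\}$, we have $W\cup Z_\alpha\models P_E$ iff $W\models P_\alpha$. This holds iff $W=E\cup\{s\}$, or $W\subseteq E$ and $\alpha$ satisfies all labels of $W$. The models of $T_E$ are $\mathcal A$ and the sets $G\cup V$ with $G$ satisfiable. We claim that
$$SE(T_E)=\bigcup_\alpha SE(P_\alpha\cup Q_E).\tag{1}$$
The inclusion $\supseteq$ is immediate. For $\subseteq$, take models $X\subseteq Y$ of $T_E$. If $Y\ne\mathcal A$, an assignment satisfying $Y\cap E$ works for both. If $Y=\mathcal A$, every assignment works for $Y$, so we choose one that works for $X$.

Now let $(X,Y)\in SE(Q_E)$ and $(X',Y')\in SE(P_E)$. Then $V\subseteq X$, while $Y'\cap V\subseteq Z_\alpha$ for some $\alpha$. So both $X\ominus X'$ and $Y\ominus Y'$ contain $V\setminus Z_\alpha$. Equality is attained, for every $\alpha$, by the pairs $(V,V)$ and $(Z_\alpha,Z_\alpha)$.

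The sets $V\setminus Z_\alpha$ all have $m$ elements. Under both inclusion and cardinality, the minimal classical differences are therefore exactly these sets. The minimal SE differences are exactly the pairs $(V\setminus Z_\alpha,V\setminus Z_\alpha)$.

The SE models of $Q_E$ that realise the difference belonging to $\alpha$ are those of $P_\alpha\cup Q_E$, and likewise for classical models. By Equation (1), the two selections in Definition 1 are $Mod(T_E)$ and $SE(T_E)$. This proves Part 1.

(2) For $G\subseteq E$, the least model of $T_E\cup G$ is $\mathcal A$ iff $G$ is unsatisfiable. So $f_E$ is a restriction of $f_{T_E,\mathcal A}$, and Theorem 1 applies.

(3) Take a smallest monotone circuit for $f_E$. It needs no constants, since $f_E$ is not constant. Use an auxiliary atom for each gate. Write $g\leftarrow a,b$ for an AND gate, and $g\leftarrow a$ and $g\leftarrow b$ for an OR gate. Add $s\leftarrow o$ for the output $o$, the rules $e\leftarrow s$, and $Q_E$.

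Every model of this program projects to some $Y\in Mod(T_E)$. The least model with projection $Y$ is $M_Y$, consisting of $Y$ and the gates that are true on $Y\cap E$. The sets $M_Y$ are the non-redundant models, and $X\subseteq Y$ implies $M_X\subseteq M_Y$. Lemma 2 applies.

(4) Take $D_E$ from Section 4.3, rename the atoms of $V$ to auxiliary copies, and add $Q_E$. Write $Z'_\alpha$ for the copy of $Z_\alpha$.

The only model containing $s$ is the set of all atoms. Any other model contains some $Z'_\alpha$, and each such $\alpha$ satisfies the labels of that model's atoms from $E$. So the non-redundant models are the set of all atoms and the sets $G\cup V\cup Z'_\alpha$ with $\alpha$ satisfying $G$. The submodels of the former project onto $Mod(T_E)$. Those of the latter project onto $\{G'\cup V\mid G'\subseteq G\}$. Lemma 2 applies. □

### A.3 Proof of Theorem 3

The first three programs are strongly equivalent to $T_E$. Since $Q_E*P_E\models_sP_E$ and $\mathcal A\not\models P_E$, the arbitration has the same SE models with second component $\mathcal A$ as $T_E$. In all four cases, $f_{S,\mathcal A}$ therefore restricts to $f_E$. Since $|\mathcal A|$ is polynomial in $m$, Theorem 1 reduces the claim to a lower bound on $mc(f_E)$.

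For parity systems, this bound is $(B2)$.

For clique systems, $\|P_E\|=O(k^2n^2\ell)$, which is polynomial in $m$ because $n<(k+1)^4$. Given a graph $J$ on the vertex set $\{0,1\}^\ell$, put
$$G_J=\{e_{i,a,j,b}\mid a=b\text{ or }\{a,b\}\in J\}.$$
An assignment satisfies $G_J$ iff its blocks name $k$ distinct, pairwise non-adjacent vertices. Substituting edge variables and the constant $1$ into a monotone circuit for $f_E$ thus gives a circuit for "$J$ has no independent set of size $k$".

Exchanging AND with OR, and $0$ with $1$, turns this into a monotone circuit for the $k$-clique function. By $(B1)$, $mc(f_E)\ge n^{\Omega(k)}=2^{\Omega(m)}$. □

### A.4 Proof of Theorem 4

Let $L_\alpha=Z_\alpha\cup\{\bot\leftarrow v\mid v\in V\setminus Z_\alpha\}$. Each model $Y$ of $P'_E$ has $Y\cap V=Z_\alpha$ for some $\alpha$, and the reduct relative to $Y$ contains the facts $Z_\alpha$. Hence
$$SE(P'_E)=\bigcup_\alpha SE(P_\alpha\cup L_\alpha).$$

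By relevance, $(P_\alpha\cup L_\alpha)\circ Q_E\equiv_sP_\alpha\cup P_3$ for some $P_3$ over $V$. The only SE model of $Q_E$ over $V$ is $(V,V)$, so success and consistency give $P_3\equiv_sQ_E$. Induction with factoring and syntax independence now gives a nonempty set $I$ of assignments such that
$$SE(P'_E\circ Q_E)=\bigcup_{\alpha\in I}SE(P_\alpha\cup Q_E).$$
If the third case of factoring always holds, we can take all assignments for $I$, and Equation (1) finishes the proof.

Otherwise we use neutrality. In both families, negating a variable $z_i$ permutes the labels, up to logical equivalence. Let $\pi_i$ act on $E$ by this permutation, exchange $z_i^0$ with $z_i^1$, and fix all other atoms. Then $\pi_i$ maps $P_\alpha$ to $P_{\alpha'}$ and $L_\alpha$ to $L_{\alpha'}$, where $\alpha'$ differs from $\alpha$ exactly at $z_i$.

So $\pi_i$ preserves $SE(P'_E)$ and $SE(Q_E)$. By neutrality and syntax independence, it preserves $SE(P'_E\circ Q_E)$. Any two assignments are connected by single flips, so this set contains $SE(P_\alpha\cup Q_E)$ for every $\alpha$. Equation (1) again finishes the proof. □

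### A.5 Proof of Theorem 5

A Boolean circuit $\mathcal C(X,Y,w)$ *describes* $S$ if
$$(X,Y)\in SE(S)\quad\text{iff}\quad\mathcal C(X,Y,w)=1\text{ for some bit string }w.$$
Its size includes its inputs. A program $P_0$ is described by a circuit of size $O(\|P_0\|+|\mathcal A|)$.

Suppose that $S$ is described by a circuit, and consider $S*_cQ$. If $S$ or $Q$ has no SE model, the result is strongly equivalent to $Q$. Otherwise, let $k$ be the least value of $|Y\ominus Y'|$ over $(X,Y)\in SE(Q)$ and $(X',Y')\in SE(S)$. Let $j$ be the least value of $|X\ominus X'|$ among the pairs attaining $k$. Then $(X,Y)\in SE(S*_cQ)$ iff $(X,Y)\in SE(Q)$ and some $(X',Y')\in SE(S)$ satisfies
$$|Y\ominus Y'|=k\quad\text{and}\quad\big(X=Y\ \text{ or }\ |X\ominus X'|=j\big).$$
This test uses one copy of the circuit for $S$, with $X'$ and $Y'$ added to the witness. Counting has circuits of linear size, so the size grows by $O(\|Q\|+|\mathcal A|)$. The theorem now follows from the next lemma.

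LEMMA 3. *A program described by a circuit of size $q$ has a strong and faithful disjunctive representation of size $O(q)$.*

PROOF. Introducing a variable for each gate gives two formulas in conjunctive normal form, each of size $O(q)$.

The formula $\varphi$ is over $\mathcal A\cup W$, where $W$ consists of the bits of $w$ and gate variables. Its models correspond one-to-one to the pairs $(Y,w)$ with $\mathcal C(Y,Y,w)=1$.

The formula $\psi$ is over $\mathcal A\cup W\cup U$, where $U$ is a set of new variables that includes $x_a$ for each $a\in\mathcal A$. For an assignment $\gamma$ to $U$, write $X_\gamma=\{a\mid\gamma(x_a)=1\}$. We choose $\psi$ so that, given $(Y,w)$, the sets $X_\gamma$ for satisfying $\gamma$ are exactly the sets $X\subseteq Y$ such that

- (a) $X\ne Y$ and $\mathcal C(X,Y,w')=1$ for some $w'$, or
- (b) $\mathcal C(Y,Y,w')=1$ for some $w'$ lexicographically smaller than $w$.

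For a clause $c$ of $\psi$, let $\hat c$ contain $u^0$ for each literal $u$ and $u^1$ for each literal $\neg u$, where $u\in U$. Let it also contain ${\sim}v$ for each literal $v$ and ${\sim}\bar v$ for each literal $\neg v$, where $v\in\mathcal A\cup W$. The program $R$ consists of the clauses of $\varphi$, written as constraints, and the rules
$$\begin{array}{ll}
\bar v\leftarrow{\sim}v,\qquad\bot\leftarrow v,\bar v&(v\in\mathcal A\cup W),\\
v\leftarrow{\sim}\bar v&(v\in W),\\
u^0;u^1\leftarrow,\qquad u^0\leftarrow sat,\qquad u^1\leftarrow sat\quad&(u\in U),\\
sat\leftarrow\hat c&(c\text{ a clause of }\psi),\\
a\leftarrow x_a^1,{\sim}\bar a,\qquad sat\leftarrow a,x_a^0&(a\in\mathcal A),\\
\bot\leftarrow{\sim}sat.
\end{array}$$

Every model of $R$ contains $sat$ and all atoms $u^b$, and contains $\bar v$ iff it omits $v$. So the models $M$ of $R$ correspond one-to-one to the pairs $(Y,w)$ with $\mathcal C(Y,Y,w)=1$. Fix such an $M$. Let $M_0$ consist of its barred atoms and its atoms from $W$. All of these are facts of $R^M$.

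Let $N\subseteq M$ be a model of $R^M$. If $sat\in N$, then $N$ contains all $u^b$, hence all of $Y$, and so $N=M$. If $sat\notin N$, choose $\gamma$ with $u^{\gamma(u)}\in N$ for all $u$. Then $\gamma$ satisfies $\psi$, since no rule derives $sat$. In particular, $X_\gamma\subseteq Y$, and the two rules for each $a\in\mathcal A$ give $N\cap\mathcal A=X_\gamma$.

Conversely, if $\gamma$ satisfies $\psi$, then $X_\gamma\cup M_0\cup\{u^{\gamma(u)}\mid u\in U\}$ is a model of $R^M$ properly contained in $M$.

The proper submodels of $M$ thus project onto exactly the sets given by (a) or (b). So $M$ is non-redundant iff $w$ is the least witness for $(Y,Y)$. In that case, its submodels project onto $\{X\mid(X,Y)\in SE(S)\}$. Lemma 2 applies. □

### A.6 Proof of Theorem 6

(1) Let $S\in\Gamma$ have the atoms $\mathcal B$. For each $Y\in Mod(S)$, the family $\{X\mid(X,Y)\in SE(S)\}$ contains $Y$ and is closed under intersection. It is therefore the set of models, within $Y$, of a set of rules $a\leftarrow B$ over $Y$. Replace each such rule by
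$$a;\ {\sim}Y\leftarrow B,\ {\sim}(\mathcal B\setminus Y).$$
This rule is classically valid and contributes only to the reduct relative to $Y$. Add constraints excluding the non-models of $S$. The result is a non-disjunctive program strongly equivalent to $S$.

Substitution preserves strong equivalence. A $\Gamma$-program $R$ is the union of normal rules and at most $\|R\|$ instances, since one instance per rule suffices to cover it. So $R$ is strongly equivalent to a non-disjunctive program of size $O(\|R\|)$, and Theorem 3 applies.

(2) Choose $S\in\Gamma$ with $(X_0,Y),(X_1,Y)\in SE(S)$ and $(X_0\cap X_1,Y)\notin SE(S)$. Extend the program of Lemma 3 by the rules $top\leftarrow$ and $\bot\leftarrow bot$, for two new atoms. Replace each rule $u^0;u^1\leftarrow$ by the instance of $S$ that substitutes

- $top$ for the atoms in $X_0\cap X_1$, and $bot$ for those outside $Y$;
- $u^0$ for the atoms in $X_0\setminus X_1$, and $u^1$ for those in $X_1\setminus X_0$; and
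- $sat$ for the remaining atoms of $Y$.

Every model $M$ from Lemma 3, extended by $top$, satisfies this instance. Let $N\subseteq M$ contain $top$ but not $sat$. Then $N$ violates the reduct of the instance if it contains neither $u^0$ nor $u^1$, and satisfies it if it contains exactly one of them. The proof of Lemma 3 uses no other property of the disjunction, so it goes through with $top$ added to $M_0$. □
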